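# The Machine Within: Undecidability of Consensus in Selective State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recurrence of a selective state space model (SSM) pulls the tokens toward a common axis as they pass through the layers. Silvestre, Rodríguez Abella and Tabuada proved that this consensus is locally exponentially stable, and described its domain of attraction by a condition on the entire future of a trajectory. Can that condition be replaced by a test on the input?

We prove that it cannot. We construct one layer with rational weights that satisfies their strongest assumptions and has an interaction kernel arbitrarily close to the identity. Applied repeatedly, it runs a universal counter machine inside the last token, and the tokens reach consensus exactly when the machine halts. Consensus is therefore undecidable for prompts over a three-word vocabulary, and the depth it requires has no computable bound. Already for two uniformly random tokens, its probability is a noncomputable number. These results hold both for the continuous-time model and for the discrete recurrence that it approximates.

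## I. Introduction

Selective SSMs [1], [2] replace attention by a recurrence along the sequence. Both mechanisms make the tokens more alike as depth increases, a phenomenon known as clustering or consensus [3]. In some settings one knows which inputs are affected. For causal attention with identity value matrix, almost every input reaches consensus [4], although other value matrices can hold the tokens apart [5]. For SSMs whose channels share one step size and one decay rate, almost every input reaches consensus if the interaction kernel is symmetric positive definite [6]. In that setting, under further uniformity conditions, a depth linear in the sequence length suffices [7].

Silvestre, Rodríguez Abella and Tabuada [8] let the channels differ. Assuming that one channel dominates and that the kernel is positive definite, they characterize the domain of attraction by requiring the dominant coordinate of every token to have an upper limit above a threshold. Checking this requires the whole solution. One would prefer a formula for the domain, or at least a bound on the number of layers one must inspect.

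We show that the assumptions of [8] permit no such test and no such bound. There are three parts to the result:

1. One fixed layer makes it undecidable whether a prompt over a three-word vocabulary reaches consensus. The depth needed has no computable bound in terms of the prompt length.
2. For every fixed length $\ell\ge2$, no algorithm decides consensus even for almost every input, and the volume of the domain of attraction is noncomputable.
3. The same weights and inputs work for the differential equation and for the layer recurrence at every sufficiently small step size.

Undecidable stability problems and noncomputable basins are known for other systems [9], [10], and Turing complete polynomial flows exist on spheres [11]. The closest results concern replicator dynamics. Andrade, Frongillo and Piliouras [12] embed a universal flow exactly in an invariant submanifold, and note that discretization errors obstruct their argument in discrete time. Hirota [13] simulates counter machines from open sets, with geometrically summable relative errors, and obtains noncomputable basin probabilities. These results do not apply to SSMs, where the softplus and the preceding tokens perturb the embedding, and where one channel is required to dominate all the others.

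We borrow several devices. Monomials serve as new variables, as in [14], [12]. Two banks of registers are updated alternately, as in [15], [16]. Sums of exponentials replace maxima [17], and relative errors are summed geometrically, as in [13]. The new ingredients are a trap that opens when the machine halts, an encoding of the input in the length of the prompt, and a slowdown that makes the errors of the architecture summable over infinitely many layers.

### Notations

The coordinates, or *channels*, of $z\in\mathbb R^n$ are $z^\mu$, the coordinate vectors are $\mathfrak e^\mu$, and $\pi(z)=z/|z|$. We write $\operatorname{sp}(a)=\log(1+e^a)$. A set of integers is *recursively enumerable* (r.e.) if an algorithm can list its elements. A real number is *computable* if an algorithm can approximate it to any requested accuracy. Balls in a product of spheres have rational centers and radii.

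## II. Dynamics of the tokens

### A. The model

We use the model of [8], with the same weights at every layer. The weights are a kernel $S=S_C^\top S_B\in\mathbb R^{n\times n}$ and, for each channel, a decay rate $\alpha^\mu$, a row vector $W^\mu$ and a bias $b_\Delta^\mu$. Put $\Delta^\mu(z)=\operatorname{sp}(W^\mu z+b_\Delta^\mu)$. For $Z=(z_1,\dots,z_\ell)\in(\mathbb S^{n-1})^\ell$, define

$$
F_i=\sum_{j\le i}(z_i^\top Sz_j)D_{ij}z_j,\qquad
\lambda_{ij}^\mu=\Delta^\mu(z_j)\exp\Big(-\alpha^\mu\sum_{l=j+1}^i\Delta^\mu(z_l)\Big),\tag{1}
$$

where $D_{ij}=\operatorname{diag}(\lambda_{ij}^1,\dots,\lambda_{ij}^n)$. The layer recurrence with step size $\tau>0$ is

$$
z_i(t+\tau)=\pi\big(z_i(t)+\tau F_i(Z(t))\big),\qquad t\in\{0,\tau,2\tau,\dots\}.\tag{2}
$$

By the case $\tau=0$ we mean the continuous-time model

$$
\dot z_i=F_i-(z_i^\top F_i)z_i,\qquad t\ge0.\tag{3}
$$

The *domain of attraction* $\mathcal D_\ell$ consists of the inputs $Z(0)$ for which every token converges to $\mathfrak e^1$ or to $-\mathfrak e^1$.

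### B. A common notation for both models

When $\tau>0$, a time derivative means the difference quotient $(y(t+\tau)-y(t))/\tau$, and $\int_0^t y$ means $\tau\sum_{t'<t}y(t')$. With this convention, the ratio $u=z_i^\mu/z_i^{\mu'}$ of two channels satisfies, for every $\tau\geq0$,

$$
\dot u=\frac{F_i^\mu-uF_i^{\mu'}}{z_i^{\mu'}+\tau F_i^{\mu'}}.\tag{4}
$$

This identity lets us treat (2) and (3) together.

## III. Assumptions and choice of the parameters

For constant nonzero weights, the following conditions give all the hypotheses of [8], including persistency of excitation.

**Assumption III.1.** The biases are nonzero and $S$ is symmetric positive definite. For each $\ell$ there is $\gamma>0$ such that $\lambda_{ij}^1-\lambda_{ij}^\mu\ge\gamma$ for all $Z$, all $j\le i\le\ell$ and all $\mu\ne1$.

Our channels are the dominant channel $1$, a reference channel $\mathrm{ref}$, an output channel $\mathrm{out}$, and a finite set $\mathcal M$ specified in Section V. Fix a rational $0<s\le1/10$ for which

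$$
\zeta=\tfrac s2\,\mathfrak e^1+\sqrt{1-s^2/4}\;\mathfrak e^{\rm ref}
$$

is rational. Such $s$ can be arbitrarily small. Let $M$ be a large integer depending only on $s$, and put $\alpha=7+4M$. We choose:

1. $S=\mathbb I_n-s\big(\mathfrak e^1(\mathfrak e^{\rm ref})^\top+\mathfrak e^{\rm ref}(\mathfrak e^1)^\top\big)$, realized by $S_B=S$ and $S_C=\mathbb I_n$.
2. $\alpha^1=1$, $W^1=-2M\zeta^\top$ and $b_\Delta^1=6+2M$, so that $\Delta^1(z)=\operatorname{sp}(6+M|z-\zeta|^2)$.
3. $\alpha^\mu=\alpha$, $b_\Delta^\mu=1$ and $|W^\mu|\le1/4$ for $\mu\ne1$, with $W^{\rm ref}=0$.

On the sphere, $6\le\Delta^1\le\alpha$ and $1\le\Delta^\mu\le2$ for $\mu\neq1$. Consequently,

$$
6e^{-\alpha(i-j)}\le\lambda_{ij}^1\le\alpha e^{-6(i-j)},\qquad
e^{-2\alpha(i-j)}\le\lambda_{ij}^\mu\le2e^{-\alpha(i-j)}.\tag{5}
$$

The eigenvalues of $S$ lie in $[1-s,1+s]$. Thus Assumption III.1 holds with $\gamma=4e^{-\alpha(\ell-1)}$, and $|F_i|\le2\alpha$ for every $i$.

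After fixing the weights, we will choose small rational numbers $\eta_0$, $\varepsilon$, $\tau_0$ and a large integer $N_0$, in that order. Throughout, $0\le\tau\le\tau_0$. Constants written $C$ or $O(\cdot)$ do not depend on these numbers, on $\ell$, on $t$, or on the input of the machine.

## IV. Trapping of the last token

We begin with the tokens that start near a pole. Write $w_i^\mu=z_i^\mu/z_i^1$ for $\mu\ne1$.

**Lemma IV.1 (Tokens near the poles).** There is a rational $0<\varepsilon_0<1$, independent of $k$, with the following property. If $|w_i^\mu(0)|<\varepsilon_0$ for all $i\le k$ and $\mu\ne1$, then

$$
|w_i^\mu(t)|\le e^{-t}\max_{j\le i}e^{-\alpha(i-j)/2}|w_j^\mu(0)|,\qquad i\le k.\tag{6}
$$

If, for some $\mu$, also $w_j^\mu(0)\le0$ for all $j\le k$, then $w_i^\mu(t)\le e^{-8\alpha t}w_i^\mu(0)$ for $i\le k$.

*Proof.* By (4),

$$
\dot w_i^\mu=\sum_{j\le i}\kappa_{ij}\big(\lambda_{ij}^\mu w_j^\mu-\lambda_{ij}^1w_i^\mu\big),\qquad
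\kappa_{ij}=\frac{(z_i^\top Sz_j)z_j^1}{z_i^1+\tau F_i^1}.
$$

At the poles, with $\tau=0$, we have $\kappa_{ij}=1$. Choose $\varepsilon_0$ and $\tau_0\le1/(8\alpha)$ so that $\kappa_{ij}\in[1/2,2]$ while all the ratios are smaller than $\varepsilon_0$ in absolute value. By (5), the equation then has the form

$$
\dot w_i^\mu=-d_iw_i^\mu+\sum_{j<i}k_{ij}w_j^\mu,\qquad 2\le d_i\le4\alpha,\quad 0\le k_{ij}\le4e^{-\alpha(i-j)}.
$$

Let $m_i$ be the maximum in (6), so that $m_j\le e^{\alpha(i-j)/2}m_i$ for $j<i$. If (6) holds for $j<i$, the last sum has absolute value at most $e^{-t}m_i\sum_{l\ge1}4e^{-\alpha l/2}\le e^{-t}m_i$. Comparison gives (6) for $i$; for $\tau>0$ this uses $1-\tau d_i\ge0$ and $1-\tau\le e^{-\tau}$. In particular, the ratios never reach $\varepsilon_0$.

The last assertion follows by the same induction, since $k_{ij}\geq0$ and $1-4\alpha\tau\ge e^{-8\alpha\tau}$. ∎

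From now on, $\ell\ge2$ and $|z_j(0)-\mathfrak e^1|<\varepsilon$ for $j<\ell$. By the lemma, $|z_j(t)-\mathfrak e^1|\le C\varepsilon e^{-t}$ for these tokens. Write

$$
z=z_\ell,\qquad b=z^1,\qquad q=z^\top Sz,\qquad \Lambda=\sum_{j<\ell}\lambda_{\ell j}^1.
$$

Replacing the explicit factors $z_j$ in $F_\ell$ by $\mathfrak e^1$ for $j<\ell$, and using (5), gives

$$
F_\ell=qD_{\ell\ell}z+\Lambda(b-sz^{\rm ref})\mathfrak e^1+f,\qquad |f|\le C\varepsilon e^{-t},\tag{7}
$$

where $f^\mu=\sum_{j<\ell}(z^\top Sz_j)\lambda_{\ell j}^\mu z_j^\mu$ for $\mu\ne1$.

The next lemma shows that a small ball around $\zeta$ blocks the way to the pole. The last token can pass only by moving around this ball.

**Lemma IV.2 (The trap).** If $M$ is large and $\varepsilon,\tau_0$ are small, then:

1. If $b\ge s/4$ and $|z-\zeta|\ge s/8$, then $\dot b\ge1-b^2-C(\varepsilon+\tau)$.
2. If $|z-\zeta|\le M^{-1/2}$, then $\dot b<0$.
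3. If $b(0)>s/4$, then $b(t)\ge s/4$ for all $t$.
4. If $b(t)\ge3s/4$ for some $t$, then $Z(0)\in\mathcal D_\ell$.

*Proof.* By (7),

$$
\dot b=qb\sum_{\mu\ne1}\big(\Delta^1(z)-\Delta^\mu(z)\big)(z^\mu)^2+\Lambda(b-sz^{\rm ref})(1-b^2)+O(\varepsilon+\tau).
$$

Every term of $\Lambda$ contains the factor $e^{-\Delta^1(z)}$. Also $\Delta^1(z_{\ell-1})\ge M$, because $|z_{\ell-1}-\zeta|\ge1$. Hence

$$
Me^{-\Delta^1(z)}\le\Lambda\le2\alpha e^{-\Delta^1(z)}.
$$

In case 1, $\Delta^1(z)\ge6+Ms^2/64$. The two main terms of $\dot b$ therefore sum to at least

$$
(1-b^2)\big(0.9Ms^3/256-4\alpha e^{-Ms^2/64}\big),
$$

and the second factor exceeds $1$ for large $M$.

In case 2, for large $M$, we have $0.4s\le b\le0.6s$, $b-sz^{\rm ref}\le-s/3$ and $\Delta^1(z)\le8$. The main terms sum to at most $(1-b^2)(1-Me^{-8}s/3)\le-1$.

By item 1, $\dot b>0$ whenever $b\in[s/4,3s/8]$. A discrete step changes $b$ by $O(\tau)$ and cannot jump over this interval. This proves item 3.

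Finally, once $b\ge3s/4$, item 1 makes $b$ increase at a rate bounded away from zero until $1-b^2\le\varepsilon_0^2/4$. Lemma IV.1 then applies to all $\ell$ tokens. ∎

## V. Undecidability of the domain of attraction

We now choose the remaining rows $W^\mu$ so that $z^{\rm out}$ grows, and frees the last token, exactly when a given machine halts.

### A. A machine that tolerates errors in its rates

Call a nonempty finite sum of functions $e^{B^\top v}$, with $B\in\mathbb Q^d$ and repetitions allowed, an *exponential sum*. A *quotient* is a ratio of two exponential sums. Quotients are closed under addition, multiplication and division, and their logarithms are globally Lipschitz.

The following proposition is proved in the Appendix. The input $N$ enters only through the size of one coefficient.

**Proposition V.1 (Simulation with inexact rates).** Let $\mathcal H\subset\mathbb N$ be r.e. There exist a dimension $d$, three distinguished coordinates $x_0,p,h$ of $v\in\mathbb R^d$, quotients $R_i^\pm$, a point $v_0\in\mathbb Z^d$ with $h=0$, a positive integer $L$ and a constant $C_h$ with the following property.

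Put $L_k=100^kL$ and let $N\ge1$. Consider

$$
p'=\xi(\sigma)e^{x_0},\qquad
v_i'=\theta_i^+(\sigma)R_i^+(v)-\theta_i^-(\sigma)R_i^-(v)\quad\text{for the other coordinates},\tag{8}
$$

with $v(0)=v_0$, where primes denote derivatives in a continuous time $\sigma$. Suppose that the coefficients are measurable and satisfy

$$
|\theta_i^\pm-1|\le\tfrac1{100},\qquad 0\le\xi\le e^{-4L_{N-1}},\qquad \xi(\sigma)\ge e^{-25L_{N-1}}\ \text{ for }\sigma\ge1.\tag{9}
$$

Then the solution exists for all $\sigma\ge0$. If $N\notin\mathcal H$, then $|h|\le C_h$ at all times. If $N\in\mathcal H$, then $\sup h=\infty$.

### B. Weights and inputs

Let $Q$ be the product of the denominators of the $R_i^\pm$. The set $\mathcal M$ has one channel $m$ for each term $e^{B_m^\top v}$ of each of the exponential sums $Q$, $QR_i^\pm$ and $Qe^{x_0}$. We attach a direction $A_m\in\mathbb Z^d$ to each channel:

- For a term of $Q$, it is $0$.
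- For a term of $QR_i^\pm$, it is $\pm$ the coordinate vector of $v_i$.
- For a term of $Qe^{x_0}$, it is the coordinate vector of $p$.

Channels of the last kind are *input channels*. The other channels of $\mathcal M$, together with $\mathrm{out}$, are *working channels*.

Put $K=1+\max_{m,m'}|B_m^\top A_{m'}|$ and define

$$
W^mz=\delta\sum_{m'\in\mathcal M}(B_m^\top A_{m'}-K)z^{m'},\qquad
W^{\rm out}z=\delta\sum_{m'\in\mathcal M}(A_{m'})_h\,z^{m'}.\tag{10}
$$

Here $0<\delta\le1$ is rational and small enough that each row has norm at most $1/4$. All the weights are now fixed and rational. The term $-K$ makes the channels of $\mathcal M$ shrink together, which slows the computation down.

For the last token, write $u_m=z^m/z^{\rm ref}$. Put $E_m(0)=\eta_0e^{B_m^\top v_0}$ for $m\in\mathcal M$, and $E_{\rm out}(0)=\eta_0$.

**Definition V.1.** An input of length $\ell\ge2$ *encodes* $N$ if:

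1. $|z_j-\mathfrak e^1|<\varepsilon$ for $j<\ell$, while $s/4<b<3s/8$ and $z^{\rm ref}>0.9$.
2. $|u_m/E_m(0)-1|<10^{-3}$ for each working channel $m$.
3. For each input channel $m$, we have $z_j^m\le0$ for $j<\ell$, $z_\ell^m\ge0$, and
$$
e^{-6L_{N-1}}<\Xi_m<e^{-5L_{N-1}},\qquad\text{where }\ \Xi_m=\max_{j\le\ell}e^{-\alpha(\ell-j)/2}|z_j^m|.
$$

**Proposition V.2 (Consensus detects halting).** Suppose that $Z(0)$ encodes $N\ge N_0$. If $N\in\mathcal H$, then $Z(0)\in\mathcal D_\ell$. If $N\notin\mathcal H$, then $s/4\le b(t)<s/2$ for all $t$.

*Proof.* Put

$$
U=\sum_{m\in\mathcal M}u_m,\qquad \hat z=z^{\rm ref}+\tau F_\ell^{\rm ref},\qquad \omega=\delta\operatorname{sp}'(1)\,q\,(z^{\rm ref})^2/\hat z.
$$

Along the trajectory, define a machine state $v$, an amplitude $\eta$ and a machine time $\sigma$ by

$$
\dot v=\omega\sum_{m\in\mathcal M}u_mA_m,\qquad \frac{d}{dt}\log\eta=-K\omega U,\qquad \dot\sigma=\omega\sum_{m:\,A_m=0}u_m,\tag{11}
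$$

with initial values $v_0$, $\eta_0$ and $0$. Set

$$
E_m=\eta e^{B_m^\top v}\ \ (m\in\mathcal M),\qquad E_{\rm out}=\eta_0e^h,\qquad c_m=u_m/E_m.
$$

Let $t_1\le\infty$ be the first time at which one of the following inequalities fails:

$$
\begin{gathered}
b<3s/4,\qquad z^{\rm ref}>0.9,\qquad E_{\rm out}<2s,\\
|c_m-1|<1/400\ \text{ (working channels)},\qquad c_m<1\ \text{ (input channels)}.
\end{gathered}\tag{12}
$$

They hold initially if $\eta_0$ is small and $N_0$ is large.

**Step 1: the errors are summable.** Let $t<t_1$. Then $\omega\in[\delta/2,\delta]$, and

$$
z^\top Sz_j\le b-sz^{\rm ref}+C\varepsilon\le-s/10,\qquad j<\ell.
$$

By Lemma IV.1, $z_j^m\le0$ in each input channel, so $f^m\ge0$ there. Equations (4) and (7) give

$$
\hat z\,\dot u_m=\big(qz^{\rm ref}(\Delta^m(z)-\Delta^{\rm ref}(z))-f^{\rm ref}\big)u_m+f^m.\tag{13}
$$

Hence $u_m\ge0$ in the input channels. The same holds in the working channels by (12).

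By (10) and (11), the logarithmic rate of $E_m$ is

$$
g_m:=\frac d{dt}\log E_m=\frac{\omega\,W^mz}{\delta z^{\rm ref}}.
$$

Thus $|g_m|\le U$ for all these channels, and $g_m\le-\omega U$ for $m\in\mathcal M$. The sum $E=\sum_{m\in\mathcal M}E_m$ is therefore nonincreasing, and $U\le2E\le C\eta_0\le1/2$. Moreover $\dot E\le-\omega UE/2\le-\delta U^2/8$, where the factor $1/2$ covers the discrete case. We obtain

$$
U\le C\eta_0,\qquad \int_0^{t_1}U^2\le C\eta_0,\qquad E_m(t)\ge E_m(0)e^{-t/2}.\tag{14}
$$

Taylor's formula gives $\Delta^m(z)-\Delta^{\rm ref}(z)=\operatorname{sp}'(1)W^mz+O(U^2)$. So (13) reads

$$
\dot u_m=\big(g_m+O(U^2+|f|)\big)u_m+f^m/\hat z.
$$

Dividing by $E_m$ cancels $g_m$. For $\tau>0$ the cancellation is $e^{-\tau g_m}(1+\tau g_m)=1+O(\tau^2U^2)$. In both models,

$$
\dot c_m=r_mc_m+\frac{f^m}{\hat z\,E_m(t+\tau)},\qquad \int_0^{t_1}|r_m|\le C(\eta_0+\varepsilon).\tag{15}
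$$

In particular, all transition factors of this scalar linear equation are $1+O(\eta_0+\varepsilon)$.

**Step 2: the coefficients stay in range.** The estimates on $c_m$ in this step hold up to and including $t_1$. In a working channel, variation of constants with (7), (14) and (15) gives

$$
|c_m(t)-c_m(0)|\le C(\eta_0+\varepsilon/\eta_0)<10^{-3},
$$

by the choice of $\eta_0$ and then of $\varepsilon$. Hence $|c_m-1|<1/500$.

In an input channel, (6) gives $|z_j^m(t)|\le2e^{-t}e^{\alpha(\ell-j)/2}\Xi_m$ for $j<\ell$. By (5), $0\le f^m\le Ce^{-t}\Xi_m$, and so $c_m\le C\Xi_m/\eta_0$.

For a lower bound, let $j$ attain the maximum defining $\Xi_m$. If $j=\ell$, then $c_m(t)\ge c_m(0)/2\ge\Xi_m/2$. If $j<\ell$, the second part of Lemma IV.1 and (5) give, for $t\le1$,

$$
f^m\ge\frac s{20}e^{-8\alpha}e^{-2\alpha(\ell-j)}|z_j^m(0)|\ge\Xi_m^4/C.
$$

Since $E_m\le1$, in either case $c_m(t)\ge\Xi_m^4/C$ for $t\ge1$. Taking $N_0$ large, we conclude that

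$$
0\le c_m\le\tfrac12e^{-4L_{N-1}},\qquad c_m(t)\ge2e^{-25L_{N-1}}\ \text{ for }t\ge1.\tag{16}
$$

**Step 3: if $t_1<\infty$, then $b(t_1)\ge3s/4$.** By Step 2, the conditions on $c_m$ still hold at $t_1$. At that time $0<b\le0.1$, $u_{\rm out}\le0.21$ and $U\le C\eta_0$, even allowing for one discrete step. Since $|z|=1$, it follows that $z^{\rm ref}>0.9$.

Suppose that $E_{\rm out}(t_1)\ge2s$. As $E_{\rm out}(0)<s$ and $|g_{\rm out}|\le1/2$, we have $t_1\ge1$ and $E_{\rm out}\ge s$ on $[t_1-1,t_1]$. There $z^{\rm out}\ge s/2$, so items 1 and 3 of Lemma IV.2 give $\dot b\ge1/2$. This contradicts $0<b\le0.1$. Only the first inequality of (12) can therefore fail.

**Step 4: the token runs the machine.** Substitute $u_m=\eta c_me^{B_m^\top v}$ in (11). This gives

$$
\dot\sigma=\omega\eta Q\,\bar c_Q,\qquad
\dot v_i=\omega\eta Q\,(\bar c_i^+R_i^+-\bar c_i^-R_i^-),\qquad
\dot p=\omega\eta Q\,\bar c_{\rm in}e^{x_0},
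$$

where each $\bar c$ is a weighted average of the $c_m$ over the corresponding exponential sum.

For $\tau=0$, it follows that $v$, as a function of $\sigma$, solves (8) with $\theta_i^\pm=\bar c_i^\pm/\bar c_Q$ and $\xi=\bar c_{\rm in}/\bar c_Q$. For $\tau>0$, interpolate $(\sigma,v)$ linearly. Within a step $v$ changes by $O(\tau)$, so each quotient changes by a factor $e^{O(\tau)}$. We absorb this factor in the coefficients, and (8) again holds exactly.

Since $\dot\sigma\le1/2$, machine time $1$ is not reached before $t=2$. Conditions (9) now follow from Step 2. If $\sigma$ covers only a bounded interval, extend the coefficients beyond it in any way consistent with (9). Proposition V.1 then applies.

**Step 5: the two outcomes.** Let $N\in\mathcal H$ and suppose that $t_1=\infty$. If $\sigma$ were bounded, $v$ would be bounded, and both $U$ and $\dot\sigma$ would be comparable to $\eta$. By (11), $\eta$ would then be bounded away from zero, and so would $\dot\sigma$, a contradiction. Hence $\sigma\to\infty$ and $\sup h=\infty$, which contradicts $E_{\rm out}<2s$. So $t_1<\infty$, and Step 3 and Lemma IV.2 give consensus.

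Let $N\notin\mathcal H$. For $t<t_1$ we have $u_{\rm out}\le2\eta_0e^{C_h}$ and $U\le C\eta_0$, whence

$$
|z-\zeta|\le2|b-s/2|+C\eta_0.
$$

For small $\eta_0$, item 2 of Lemma IV.2 gives $\dot b<0$ whenever $|b-s/2|\le M^{-1/2}/4$. For small $\tau_0$, a step changes $b$ by less than $M^{-1/2}/4$. Therefore $b<s/2$ up to and including $t_1$, and Step 3 forces $t_1=\infty$. The lower bound on $b$ is item 3 of Lemma IV.2. ∎

### C. Main result

**Theorem V.1 (Consensus realizes every r.e. set).** Let $\mathcal H\subset\mathbb N$ be r.e. There exist a dimension $n$, constant rational weights satisfying Assumption III.1, rational unit vectors $z_{\rm first},z_{\rm last}$, and numbers $\tau_0>0$ and $N_0$ such that, for all $\tau\in[0,\tau_0]$ and $N\ge N_0$:

1. For a length $\ell_N$ computable from $N$, the prompt
$$
(z_{\rm first},\mathfrak e^1,\dots,\mathfrak e^1,z_{\rm last})\in(\mathbb S^{n-1})^{\ell_N}
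$$
reaches consensus if and only if $N\in\mathcal H$.
2. For every $\ell\ge2$, one can compute a nonempty open ball $\mathcal U_{\ell,N}\subset(\mathbb S^{n-1})^\ell$ that is contained in $\mathcal D_\ell$ if $N\in\mathcal H$, and is disjoint from $\mathcal D_\ell$ otherwise.

The operator norm of $S-\mathbb I_n$ can be made arbitrarily small.

*Proof.* Use the weights constructed above, for which that norm is $s$.

Rational points are dense in every coordinate subsphere. We can thus choose $z_{\rm first}$ within $\varepsilon$ of $\mathfrak e^1$ and negative in every input channel. We can also choose $z_{\rm last}$ to satisfy items 1 and 2 of Definition V.1 and to vanish in every input channel. For the prompt of length $\ell_N=\lceil11L_{N-1}/\alpha\rceil$,

$$
-\log\Xi_m=\tfrac\alpha2(\ell_N-1)-\log|z_{\rm first}^m|.
$$

This differs from $5.5L_{N-1}$ by an amount bounded independently of $N$. After enlarging $N_0$, the prompt encodes $N$.

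For fixed $\ell$, make all the inequalities in Definition V.1 strict. They are strict inequalities between computable functions, and they define a nonempty open set. A search therefore finds a ball inside it. Both claims now follow from Proposition V.2. ∎

**Corollary V.1.** Let $\mathcal H$ be the halting set and let $\tau\in[0,\tau_0]$ be rational. For the layer of Theorem V.1:

1. The set of prompts over $\{z_{\rm first},\mathfrak e^1,z_{\rm last}\}$ that reach consensus is r.e.-complete, and in particular undecidable.
2. There is no computable function $T$ such that each of these prompts, if it reaches consensus, has $|z_\ell^1(t)|\ge1/2$ for some $t\le T(\ell)$.
3. For each $\ell\ge2$, the probability that $\ell$ independent uniform tokens reach consensus is noncomputable.
4. For each $\ell\ge2$, no algorithm that reads the digits of $Z(0)$ stops and decides correctly whether $Z(0)\in\mathcal D_\ell$ for almost every $Z(0)$.

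*Proof.* By Lemma IV.1, an input belongs to $\mathcal D_\ell$ exactly when its trajectory enters the open set where all $|w_i^\mu|<\varepsilon_0$. On bounded time intervals, trajectories can be computed with error bounds. Hence $\mathcal D_\ell$ is a union of balls that an algorithm can list, uniformly in $\ell$. Together with the theorem, this proves item 1.

For item 2, take the prompt of length $\ell_N$. The maximum of $|z_\ell^1|$ up to time $T(\ell_N)$ would be at least $1/2$ if $N\in\mathcal H$, and at most $1/20$ otherwise. Approximating it would decide $\mathcal H$.

For item 3, suppose that $\operatorname{vol}\mathcal D_\ell$ is computable. List balls of $\mathcal D_\ell$ until their union $\mathcal O$ satisfies $\operatorname{vol}(\mathcal D_\ell\setminus\mathcal O)<\frac12\operatorname{vol}\mathcal U_{\ell,N}$. The computable number $\operatorname{vol}(\mathcal O\cap\mathcal U_{\ell,N})$ exceeds $\frac12\operatorname{vol}\mathcal U_{\ell,N}$ if $N\in\mathcal H$ and is zero otherwise. This would decide $\mathcal H$.

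For item 4, search for a finite set of digits on which the algorithm stops and whose open box meets $\mathcal U_{\ell,N}$. The search succeeds because the algorithm stops almost everywhere. Its answer is constant on a subset of $\mathcal U_{\ell,N}$ of positive volume, so it is correct there. This again would decide $\mathcal H$. ∎

**Remark V.1 (Sharpness).** Two tokens are necessary: for (3), the set $\mathcal D_1$ is the complement of the equator $\{z^1=0\}$ [8, Sec. V]. Item 1 of the corollary also gives the exact difficulty of the problem. Convergence can always be certified at a finite depth, but no algorithm certifies every failure to converge.

**Remark V.2 (The threshold in [8]).** The threshold stated in [8, Sec. V] satisfies $c_{\rm eff}\le1/(\ell-1)$. Our nonconvergent inputs have $z_j\to\mathfrak e^1$ for $j<\ell$ and $z_\ell^1\ge s/4$ forever. They thus show that the characterization needs a correction when $\ell>1+4/s$. The inequality $\beta>0$ used in its proof holds for all tokens when $c>(\ell-1)c_{\rm eff}$, so a factor $\ell-1$ is missing from the threshold. Our arguments do not use that characterization.

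## VI. Conclusion

A dominant channel and a positive definite kernel make consensus locally stable, but they leave enough freedom for universal computation. This happens with constant weights, an almost isotropic kernel and no output gate. Any decidable criterion for convergence that is valid under these assumptions must therefore miss some inputs that reach consensus.

The result concerns the worst case in exact arithmetic. The dimension is large, the weight $M$ grows as $s$ decreases, and the robustness we prove is with respect to the input and the step size, not the weights. We make no claim about trained models. The smallest dimension for which consensus is undecidable remains open, as does the exactly isotropic case.

## References

[1] A. Gu and T. Dao, "Mamba: Linear-time sequence modeling with selective state spaces," *COLM*, 2024.

[2] T. Dao and A. Gu, "Transformers are SSMs: Generalized models and efficient algorithms through structured state space duality," *ICML*, 2024.

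[3] B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet, "A mathematical perspective on transformers," *Bull. Amer. Math. Soc.*, vol. 62, 2025.

[4] N. Karagodin, Y. Polyanskiy, and P. Rigollet, "Clustering in causal attention masking," *NeurIPS*, 2024.

[5] J. Yi, "Attention can hold tokens apart: Stable clusters beyond the value spectrum in causal self-attention," arXiv:2611.39030.

[6] T. T. Nguyen, M.-K. Nguyen-Nhat, D.-T. Pham, H.-S. Do, T. M. Nguyen, and T. N. Vo, "First-token attraction in Mamba dynamics," arXiv:2611.08303.

[7] A. Cheng, A. Eslamian, J. Cheng, M. Zargham, and Q. Cheng, "Finite-depth analysis and simple training-free tangent-step control for Mamba," arXiv:2612.49810.

[8] J. P. Silvestre, Á. Rodríguez Abella, and P. Tabuada, "The attention within: Consensus dynamics in selective state space models," arXiv preprint, September 2026.

[9] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, 2001.

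[10] D. S. Graça and N. Zhong, "Robust non-computability of dynamical systems and computability of robust dynamical systems," arXiv:2305.14448.

[11] R. Cardona, E. Miranda, and D. Peralta-Salas, "Turing universality of the incompressible Euler equations and a conjecture of Moore," *Int. Math. Res. Not.*, 2022.

[12] G. P. Andrade, R. Frongillo, and G. Piliouras, "No-regret learning in games is Turing complete," arXiv:2202.11871.

[13] D. Hirota, "When basin probabilities become noncomputable in replicator dynamics," arXiv:2612.02944.

[14] L. Brenig and A. Goriely, "Universal canonical forms for time-continuous dynamical systems," *Phys. Rev. A*, vol. 40, 1989.

[15] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

[16] D. S. Graça, M. L. Campagnolo, and J. Buescu, "Computability with polynomial differential equations," *Adv. Appl. Math.*, vol. 40, 2008.

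[17] G. L. Litvinov, "Maslov dequantization, idempotent and tropical mathematics: A brief introduction," *J. Math. Sci.*, vol. 140, 2007.

[18] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

## Appendix

*Proof of Proposition V.1.* Distances between register vectors are measured in the maximum norm. The constants $C_0,\dots,C_3$ below depend only on the machine, and $L\ge50$ is chosen large in terms of them.

**The counter machine.** A counter machine has finitely many nonnegative integer counters and instructions $1,\dots,J$. Instruction $J$ halts. Each other instruction either increments a counter and jumps, or tests a counter for zero, decrements it if it is positive, and jumps according to the test. For every r.e. set $\mathcal H$, some such machine halts from the counters $(N,0,\dots,0)$ exactly when $N\in\mathcal H$ [18].

Add an initial instruction $0$ that reads an external flag. If the flag is off, it increments the first counter and repeats. If the flag is on, it jumps to instruction $1$. Start with zero counters, and let the flag be on at step $k\geq0$ exactly when $k\ge N$. The machine then reaches $J$ if and only if $N\in\mathcal H$. We let it remain there.

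Write its configuration as $\nu=(\nu_0,\nu_1,\dots,\nu_r)$, where $\nu_0=1$, $\nu_1$ is the instruction and the other entries are the counters. Then

$$
\nu(k+1)=\nu(k)+\psi_k,\qquad (\psi_k)_0=0,\qquad |\psi_k|_\infty\le J,\qquad |\nu(k)|_\infty\le J+k.
$$

The increment $\psi_k$ is determined by finitely many bits: the flag, the tests $\nu_1>j$ for $0\le j<J$, and the tests $\nu_i>0$ for $i\ge2$.

**One step as a quotient.** Say that $(x,p)\in\mathbb R^{r+1}\times\mathbb R$ *represents* $\nu$ and a flag value if $x_0>0$, $|x-x_0\nu|_\infty\le x_0/4$, and $p\le x_0/4$ (flag off) or $p\ge3x_0/4$ (flag on). Put

$$
\chi(u)=\min\{x_0,\max\{0,2u-x_0/2\}\}.
$$

At a representing point, $\chi(p)$, $\chi(x_1-jx_0)$ and $\chi(x_i)$ equal $x_0$ times the respective bits.

For each pattern of bits, take the minimum of these functions, with $x_0-\chi$ in place of $\chi$ wherever the pattern has a zero. This minimum is $x_0$ for the true pattern and $0$ for all the others. An integer combination $\Psi$ of the minima therefore equals $x_0$ times the correct increment. Define

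$$
\Phi=100(x+\Psi),\qquad \Phi_h=\chi(x_1-(J-1)x_0).
$$

At a representing point, $\Phi_h$ is $x_0$ if the machine has halted, and $0$ otherwise.

These functions are built from rational linear forms by sums, differences, maxima and minima. Replace each linear form by its exponential, and the four operations by $R\tilde R$, $R/\tilde R$, $R+\tilde R$ and $(R^{-1}+\tilde R^{-1})^{-1}$. Each maximum or minimum adds an error of at most $\log2$ to the logarithm. We obtain quotients $R_i$ with $|\log R_i-\Phi_i|\le C_0$ everywhere, for $i\in\{0,\dots,r,h\}$.

**The equations.** The state is $v=(a_1,a_2,x,y,p,h)$, where $y\in\mathbb R^{r+1}$. Initially $a=(L,-L)$, $x=y=L\nu(0)$ and $p=h=0$.

The pair $a$ is a clock, with nominal equations

$$
a_1'=\tanh a_1-2\tanh a_2,\qquad a_2'=2\tanh a_1+\tanh a_2.
$$

Splitting $\tanh u=(e^u-e^{-u})/(e^u+e^{-u})$ writes each right-hand side as $R^+-R^-$ with $R^++R^-=3$. The coefficients $\theta^\pm$ thus perturb it by at most $0.03$, and $|a_i'|\le4$.

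A variable $o$ *follows* a quotient $R$ with *brake* $G$ if

$$
o'=\frac{\theta^+Re^{-o}-\theta^-R^{-1}e^o}{1+G\,(Re^{-o}+R^{-1}e^o)}.\tag{17}
$$

Let $y_i$ follow $R_i$, and $h$ follow $R_h$, with brake $e^{-a_1}+e^{-a_2}$. Let $x_i$ follow $e^{y_i}$ with brake $e^{a_1}+e^{a_2}$. Together with $p'=\xi e^{x_0}$, this is a system of the form (8). Since $|a_i'|\le4$ and $|o'|\le2/G$, its solution exists for all time.

**The clock.** Put $V=\log(2\cosh a_1)+\log(2\cosh a_2)$, so that $|a|_1\le V\le|a|_1+2$. Then $V'$ is within $0.06$ of $\tanh^2a_1+\tanh^2a_2$. Since $V(0)\ge2L\ge100$, we have $1/2\le V'\le3$ at all times.

From $u\tanh u\ge|u|-1$ we get

$$
a_1a_2'-a_2a_1'\ge0.97|a|_1-4\ge|a|_1/2.
$$

The polar angle $\varphi$ of $a$ therefore satisfies $\varphi'\ge1/(2V)\ge(\log V)'/6$ and tends to infinity. Let *phase* $j\geq0$ be the time interval on which $\varphi-j\pi\in[-\pi/4,3\pi/4]$, and let $V_j$ be the value of $V$ at its start.

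In an even phase $a_1+a_2\ge0$, so the brake of $x$ is at least $e^{V/2-1}$. Since $V\geq2L+\sigma/2$, each $x_i$ moves by at most $8e^{1-L}\le1$ during the phase.

At one time in the phase, $a_1=a_2\ge V_j/2-1$. Both coordinates are at least $V_j/4$ on a *window* of length $V_j/10$ centered at that time. The window lies inside the phase, because one coordinate is negative at each end of the phase. On the window, the brake of $y$ and $h$ is at most $2e^{-V_j/4}$.

In odd phases the roles of $x$ and $(y,h)$ are exchanged. The length of the windows and the bounds on $V'$ and $\varphi'$ give

$$
2L(21/20)^j\le V_j\le(2L+2)e^{6\pi j},\qquad \sigma\le2V.\tag{18}
$$

**Writing a register.** Suppose that $o$ has its window in phase $j$, and that $|\log R-o^\circ|\le D$ throughout the phase, for constants $o^\circ$ and $D$. Let $X$ be the distance from $o$ to the interval $[o^\circ-D-1,\,o^\circ+D+1]$.

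When $X>0$ we have $|o-\log R|\ge X+1$. By (17), $o$ then moves toward the interval, and

$$
X'\le-\frac1{2(e^{-X}+2G)}.
$$

Once inside the interval, $o$ stays there for the rest of the phase. If $X_0$ is the initial distance, $X$ vanishes within time $2+8X_0e^{-V_j/4}$ of the opening of the window. The window has length at least $10$. Hence

$$
X_0\le\tfrac18e^{V_j/4}\quad\Longrightarrow\quad |o-o^\circ|\le D+1\ \text{ during the last time unit of the phase}.\tag{19}
$$

**The induction.** Let *cycle* $k$ consist of phases $2k$ and $2k+1$, and let $x(k)$ be the value of $x$ at its start. Put

$$
x^\circ(k)=100\big(x(k)+x_0(k)\psi_k\big),\qquad h^\circ(k)=x_0(k)\,\mathbf 1_{\{\nu_1(k)=J\}},
$$

and let $C_1=C_0+100(J+1)$ and $C_2=C_1+3$. We prove two statements for every $k$:

- **(a)** Throughout phase $2k$, the point $(x,p)$ represents $\nu(k)$, with the flag on exactly when $k\ge N$.
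- **(b)** During the last time unit of cycle $k$, both $x$ and $y$ are within $C_2$ of $x^\circ(k)$, and $h$ is within $C_2$ of $h^\circ(k)$.

Assume both statements for the cycles before $k$. The error $\rho(i)=x(i)-x_0(i)\nu(i)$ starts at zero. For $i<k$, statement (b) gives

$$
|\rho(i+1)|_\infty\le100|\rho(i)|_\infty+C_2(J+i+2),\qquad |x_0(i+1)-100x_0(i)|\le C_2.
$$

Thus both $|\rho(k)|_\infty$ and $|x_0(k)-L_k|$ are at most $100^kC_3$, where

$$
C_3=C_2\sum_{i\ge0}(J+i+2)100^{-i-1}.
$$

During phase $2k$ the vector $x$ moves by at most $1$. For $L$ large, independently of $k$, we therefore have $L_k/2\le x_0\le2L_k$ and $|x-x_0\nu(k)|_\infty\le x_0/4$ throughout that phase.

It remains to check the flag. Suppose first that $k<N$. In each earlier odd phase, $x_0$ moved toward its target interval without overshooting it. So $x_0\le2L_k$ from time zero to the end of phase $2k$. By (9) and (18),

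$$
p\le2V_{2k+1}\,e^{2L_k-4L_{N-1}}\le1
$$

for large $L$, and the flag is off.

Suppose next that $k\ge N$. During the last time unit of cycle $k-1$, we have $x_0\ge L_k/2$ and $\xi\ge e^{-L_N/4}$. Since $p$ is nondecreasing, $p\ge e^{L_k/4}\ge2L_k$ from then on, and the flag is on. This proves (a).

By (a), throughout phase $2k$ the functions $\log R_i$ and $\log R_h$ are within $C_1$ of $x_i^\circ(k)$ and $h^\circ(k)$. All the initial distances to the targets in cycle $k$ are at most $10(J+k+1)L_{k+1}$. By (18), this is below $e^{V_{2k}/4}/8$ for every $k$ once $L$ is large.

By (19), $y$ and $h$ end phase $2k$ within $C_1+1$ of their targets. They remain within $C_1+2$ of them during phase $2k+1$. Applying (19) to $x$ in that phase, with $D=C_1+2$, proves (b).

**The output.** If $N\notin\mathcal H$, then $h^\circ(k)=0$ for every $k$. The preceding estimates give $|h|\le C_2$ at all times, so we may take $C_h=C_2$. If $N\in\mathcal H$, then $h\ge L_k/2-C_2$ at the end of every sufficiently late cycle $k$. Hence $\sup h=\infty$. ∎
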